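\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,listings}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\ctx}{\operatorname{ctx}}

\title{Turing Programs without a Step Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Turing Program is a scratchpad that lists the successive configurations of a
Turing machine. Hou et al.\ \cite{hou} showed that a RASP program with $O(n)$
lines and no index arithmetic can generate this scratchpad for $\exp(n)$ steps,
provided that the machine stays within its input and never repeats an $n$-gram on
its tape. Their construction locates each token by combining a hash with a step
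counter. We give a simpler proof that has no counter and never determines which
tape a token belongs to. One rule on four adjacent tokens turns the scratchpad into
its own continuation, and one induction head copies from the most recent match. The
proof consists of two short lemmas. It keeps the format and the assumptions of the
original theorem, and it holds for any number of steps.
\end{abstract}

\section{Introduction}

Transformers can learn to copy strings much longer than those in their training
data \cite{jelassi}. Hou et al.\ \cite{hou} used this ability to obtain
\emph{length generalization} on other algorithmic tasks, by writing a computation
as a list of tapes in which each tape is a lightly edited copy of the one before.
Their main theorem \cite[Theorem~4.1]{hou} states that such a \emph{Turing Program}
can be generated in RASP \cite{weiss}, a programming language that models
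transformers, without arithmetic on positions.

The theorem is established by a code listing \cite[Appendix~D]{hou}, whose
verification is left to the reader. The code rewrites the scanned symbol, moves the
head in a second stage, and runs both stages at two different offsets. It then
numbers the tapes in the written stream and in the predicted stream, aligns the two
numberings, and packs them together with $n$-gram hashes to form unique addresses.

We observe that \emph{addresses need not be unique}. Applying the transition rule
along the scratchpad gives the same scratchpad with its first tape deleted. The
model can therefore compute about one tape of text beyond what it has written, and
it only has to find its place in that text. The last $n+2$ tokens may match many
places in older tapes, but they match nothing between the correct place and the end
of the computed text. So the most recent match is always the right one, and there
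is nothing to count or align. Table~\ref{tab:compare} compares the two constructions.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & \bfseries Hou et al.\ \cite{hou} & \bfseries This paper\\
\midrule
\bfseries Tape update & two stages, run at two offsets & one local rule, run once\\
\bfseries Address & step counter and $n$-gram & $(n+2)$-gram\\
\bfseries Lines of Python & about 70 & 21\\
\bfseries Steps simulated & $\exp(n)$ & any number\\
\bottomrule
\end{tabular}
\caption{\small The two constructions. Both line counts exclude the standard library
and the transition table of the machine. Both programs unroll to $O(n)$ lines of RASP.}
\label{tab:compare}
\end{table}

The paper makes the following contributions:
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item[--] In Section~\ref{sec:theory}, we prove the theorem of \cite{hou} with no
bound on the number of steps. The new ingredient is Lemma~\ref{lem:apart}, which
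shows that repetitions in a Turing Program are far apart.
\item[--] In Section~\ref{sec:other}, we show that the program also works with a
sliding window, and we give two variants that use other RASP primitives. The main
proof does not depend on this section.
\end{itemize}

\section*{Related work}

\paragraph{Copying with induction heads.}
An induction head \cite{olsson} finds an earlier occurrence of the current context
and outputs the token that followed it. Jelassi et al.\ \cite{jelassi} copy long
strings this way, using $n$-grams as contexts. The closest work to ours is that of
Hou et al.\ \cite{hou}. From it we take the scratchpad format, the idea of copying
from an edited version of the text, and the device of cutting contexts at
separators. Selecting the most recent match is also a known primitive
\cite{zhou,cookbook}, and Br\"osamle \cite{brosamle} uses it to simulate a RAM from
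a log of explicitly addressed writes. What we add is that, on a Turing Program, it
makes the step counter unnecessary.

\paragraph{Transformers and Turing Machines.}
The locality of a Turing machine step is classical and underlies Cook's theorem
\cite{cook}. Schuurmans et al.\ \cite{schuurmans} and Li and Wang \cite{liwang} view
decoding as a queue that is rewritten locally, as we do. There, the front of the
queue is supplied by the decoding procedure or by a positional encoding that depends
on the space bound, while here it must be found by content. Other simulations write
a log of transitions in place of whole tapes. They recover the head position
arithmetically \cite{merrill}, or give each cell its own token from an unbounded
vocabulary \cite{kraus}. These results concern other scratchpads or other models,
and we use none of them.

\section{Setting}\label{sec:setting}

This section fixes the scratchpad format and the programming language. Both are
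those of \cite{hou}.

\subsection{Background: Turing Programs}

A Turing machine $T$ has a finite set of states $Q$, a final state $f\in Q$, a
finite alphabet $\Sigma$ disjoint from $Q$, and a transition function
$\delta\colon Q\times\Sigma\to\Sigma\times\{L,R\}\times Q$. We consider a run of $T$
on a nonempty input $x$ under two assumptions:
\begin{enumerate}[label=(A\arabic*),itemsep=1pt,topsep=2pt]
\item \emph{No repeated $n$-grams.} No word of length $n$ occurs twice on the same
tape, whether that tape is the input or a later one.
\item \emph{In-memory operation.} The head never leaves the $|x|$ input cells.
\end{enumerate}
The configuration $C_t$ is the tape after $t$ steps, with the state inserted just
after the scanned symbol.\footnote{The code in \cite{hou} also has begin and end
markers. We treat them as tape symbols. Each occurs once per tape, so they create no
repeated $n$-gram. Our proof also applies if (A1) is imposed on the words $C_t$
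instead of the tapes, since it only uses that no word of $\Sigma^n$ occurs twice in
one $C_t$.} If $C_t$ contains $f$, we set $C_{t+1}=C_t$.

\begin{definition}
Let $\#$ be a separator token. The \emph{Turing Program} of the run is
\[
w=w_1w_2w_3\cdots=C_0\,\#\,C_1\,\#\,C_2\,\#\cdots,
\]
with the convention $w_j=\#$ for $j\le 0$. Each block $C_t\#$ is a \emph{row}, of
length $m=|x|+2$. A program $P$ \emph{simulates $T$ on $x$} if
$P(w_1\cdots w_i)=w_{i+1}$ for all $i\ge m$.
\end{definition}

Such a program, prompted with $C_0\#$ and run autoregressively, writes
$C_1\#C_2\#\cdots$. Decoding can be stopped after the first row that contains $f$.

\subsection{RASP}

A causal RASP program \cite{weiss,zhou} is a straight-line program over integer
sequences, built from arbitrary tokenwise maps (\texttt{seq\_map}) and causal
attention (\texttt{kqv}). Its prediction is the last entry of its output. Following
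\cite{zhou,hou}, we forbid arithmetic on indices: they may only be compared, or
replaced by their successor or predecessor. As in \cite{hou}, other values are not
limited to eight bits.

We use three functions from the standard library of \cite{zhou}, which is reproduced
in \cite[Appendix~D.2]{hou}. Each is a single call to \texttt{kqv}.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item[--] \texttt{shift\_right(z,r)} has entry $z_{i-r}$ at position $i$, or $0$ if
$i\le r$. We only use $r\in\{1,2\}$.
\item[--] \texttt{lasts(k,q)} has, at position $i$, the largest $j\le i$ with
$k_j=q_i$, if there is one.
\item[--] \texttt{index\_select(v,p)} has entry $v_{p_i}$ at position $i$, when
$p_i\le i$.
\end{itemize}
Composing the last two gives the lookup in that library's induction head, with the
last match in place of the first.

\section{Theory: Turing Programs with one induction head}\label{sec:theory}

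In this section, we state and prove the main result. We first describe how the text
is edited, then how a place in it is recognized, and finally how the next token is
predicted.

\begin{theorem}\label{thm:main}
For every Turing machine $T$ and every $n\ge1$, there is a RASP program $P$ with
$O(n)$ lines and no index arithmetic that simulates $T$, for any number of steps, on
every input whose run satisfies \textup{(A1)} and \textup{(A2)}.
\end{theorem}

Stopping after $\exp(n)$ steps gives Theorem~4.1 of \cite{hou}.

\subsection{Computing the next tape}

By (A2), each row is obtained from the previous one by replacing the three tokens
$a\,q\,b$ centered at the state $q$ with
\[
\rho(a,q,b)=
\begin{cases}
(a,q,b) & \text{if } q=f \text{ or } a\notin\Sigma,\\
(a',b,q') & \text{else if } \delta(q,a)=(a',R,q'),\\
(q',a',b) & \text{else if } \delta(q,a)=(a',L,q').
\end{cases}
\]
(The condition $a\notin\Sigma$ only serves to make $\rho$ total.) Write
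$\rho_1,\rho_2,\rho_3$ for the components of $\rho$, and note that $\rho_1$ does not
depend on $b$. Taking the first case that applies, define
\[
\varphi(a,b,c,d)=
\begin{cases}
\rho_1(c,d,\#) & \text{if } d\in Q,\\
\rho_2(b,c,d) & \text{if } c\in Q,\\
\rho_3(a,b,c) & \text{if } b\in Q,\\
c & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:local}
For all $j\ge0$, we have $w_{j+m}=\varphi(w_{j-2},w_{j-1},w_j,w_{j+1})$. In
particular, $w_{j+m}=w_j$ if none of $w_{j-1},w_j,w_{j+1}$ is a state.
\end{lemma}

\begin{proof}
A row neither begins nor ends with its state. So each replaced triple lies inside
its own row, and the triples are disjoint. The first three cases of $\varphi$ hold
exactly when $j$ is the first, second or third position of a triple, and they return
the token that replaces $w_j$. Every other token, including $w_0=\#$, reappears
unchanged $m$ positions later.
\end{proof}

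\subsection{Repeated contexts are far apart}

For a sequence $z$, the \emph{context} $\ctx(z)_i$ is the longest suffix of
$z_1\cdots z_i$ that has at most $n+2$ tokens and contains no $\#$. It is empty when
$z_i=\#$. We write $c_i=\ctx(w)_i$.

\begin{lemma}\label{lem:apart}
If $i\ge1$ and $1\le d\le m-2$, then $c_i\ne c_{i+d}$.
\end{lemma}

\begin{proof}
Suppose that $c_i=c_{i+d}=u$. Separators are at least $m$ positions apart. States are
at least $m-1$ positions apart, since the head moves at most one cell per step. If
$u$ had fewer than $n+2$ tokens, both occurrences would be immediately preceded by a
separator, giving two separators at distance $d$. If $u$ contained a state, there
would be two states at distance $d$. Hence $u\in\Sigma^{n+2}$.

Delete the first and last symbols of $u$ to get $v\in\Sigma^n$. It has occurrences
ending at $i-1$ and at $i-1+d$. No token of the first occurrence is a state or is
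next to one, so by Lemma~\ref{lem:local} there is a third occurrence, ending at
$i-1+m$. The first and third occurrences lie in consecutive rows, and the second
lies strictly between them. Thus one row contains $v$ twice, contradicting (A1).
\end{proof}

\subsection{Predicting the next token}

On input $w_1\cdots w_i$, the program $P$ does the following.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Compute the edited text $y_j=\varphi(w_{j-3},w_{j-2},w_{j-1},w_j)$ for
$1\le j\le i$.
\item Give position $j$ the key $k_j=\ctx(y)_{j-1}$, with $k_1$ empty.
\item Output $y_j$ for the last $j\le i$ such that $k_j=c_i$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequences $y$, $k$ and $c$ are tokenwise functions of at most $n+6$ consecutive
tokens, so they are computed by $O(n)$ shifts and tokenwise maps. Step~3 is
\texttt{index\_select(y,\,lasts(k,c))}. Thus $P$ has $O(n)$ lines and no index
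arithmetic.

Let $i\ge m$. By Lemma~\ref{lem:local}, $y_j=w_{j+m-1}$, so $y$ is a prefix of
$\#\,C_1\,\#\,C_2\cdots$. As $y$ starts with a separator, its contexts agree with
those of $w$ at the corresponding positions. Therefore
\[
k_j=c_{j+m-2}\qquad(2\le j\le i).
\]
The position $j^*=i-m+2$ lies in this range and has key $c_i$. The keys after it are
$c_{i+1},\dots,c_{i+m-2}$, and by Lemma~\ref{lem:apart} none of them equals $c_i$. So
$j^*$ is the last match, and $P$ outputs $y_{j^*}=w_{i+1}$.
\end{proof}

Table~\ref{tab:example} shows a small run, and Appendix~\ref{app:code} contains the
complete code.

\begin{table}[h]
\centering\small
\begin{tabular}{l*{10}{c}}
\toprule
position & 1&2&3&4&5&6&7&8&9&10\\
\midrule
text $w$ & $a$&$s$&$b$&$c$&$\#$&$d$&$b$&$p$&$c$&$\#$\\
edited text $y$ & $\#$&$d$&$b$&$p$&$c$&$\#$&$d$&$r$&$e$&$c$\\
key & $\varepsilon$&$\varepsilon$&$d$&$db$&$dbp$&$bpc$&$\varepsilon$&$d$&$dr$&$dre$\\
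context of $w$ & &&&&$\varepsilon$&$d$&$db$&$dbp$&$bpc$&$\varepsilon$\\
last match & &&&&2&3&4&5&6&7\\
output & &&&&$d$&$b$&$p$&$c$&$\#$&$d$\\
\bottomrule
\end{tabular}
\caption{\small A run on the input $abc$ with $n=1$, initial state $s$,
$\delta(s,a)=(d,R,p)$ and $\delta(p,b)=(e,L,r)$. The empty word is $\varepsilon$.}
\label{tab:example}
\end{table}

\section{Other ways to run the lookup}\label{sec:other}

We now record three consequences of the argument. We keep the notation of the proof,
and encode $\#$ and the empty context by $0$, as in Appendix~\ref{app:code}.

\paragraph{A sliding window.}
The experiments in \cite{hou} discard old tokens during decoding. Our program remains
correct when it sees only the last $m+n+4$ tokens. Indeed, $c_i$ and the keys and
values at positions $j\ge j^*$ depend only on the tokens from position
$j^*-n-5=i-m-n-3$ onward. Earlier keys may be corrupted, but they cannot change the
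last match.

\paragraph{Without passing an index.}
The function \texttt{lasts} hands an index to \texttt{index\_select}. The language
permits this, but the theorem does not depend on it. Let $r_j$ be the number of empty
keys up to position $j$, and let $B$ be the number of tokens. Replace Step~3 by taking
the maximum of $Br_j+y_j$ over all matches and reducing it modulo $B$. Every $m$-th
key is empty, so a match $j<j^*$ with $r_j=r_{j^*}$ would lie with $j^*$ in a run of
at most $m-1$ nonempty keys. Lemma~\ref{lem:apart} excludes this, so the output is
again $y_{j^*}$. This variant uses only primitives that the program of \cite{hou}
itself calls: shifts, tokenwise maps, a count of separators, and equality attention
with maximum aggregation.

\paragraph{Without hashing.}
If arbitrary counts may be compared, Lemma~\ref{lem:local} alone suffices. Give
position $j$ the number of tokens before it as its key, which is $j-1$. Let the query
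be the number of tokens from the first separator onward, which is $i-m+1$. The unique
match is $j^*$. The resulting program has $O(1)$ lines and does not need (A1).
Retrieval by offsets from delimiters is used for plain copying in \cite{guo}. We do
not rest Theorem~\ref{thm:main} on this variant, because its counts are positions in
disguise, and the purpose of the restriction in \cite{hou} is to copy by content.

\section{Discussion and Limitations}

Generating a Turing Program takes one local rule and one lookup of the most recent
match. The step counter of the original construction can be dropped because the
assumption that makes a single tape copyable already separates repetitions across
consecutive tapes. With the counter removed, all keys and queries come from a finite
set that does not depend on the length of the run, and the bound of $\exp(n)$ steps
disappears.

Like the original theorem, ours concerns what can be represented, and makes no claim
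about what training finds. In particular, Kraus et al.\ \cite{kraus} identify
last-occurrence retrieval as an obstacle to length generalization in their model of
learning. We also keep both assumptions of \cite{hou}. For fixed $n$, assumption (A1)
limits the tape to $|\Sigma|^n+n-1$ cells. Finally, our keys have $O(n)$ bits, so the
program, like that of \cite{hou}, does not meet the eight-bit restriction of RASP-L
\cite{zhou}.

\begin{thebibliography}{99}\small

\bibitem{brosamle} M.~Br\"osamle.
Latest exact match attention. arXiv:2609.25802, 2026.

\bibitem{cook} S.~A. Cook.
The complexity of theorem-proving procedures. In \emph{STOC}, 1971.

\bibitem{guo} A.~Guo, T.~Huang, C.~Yang, and Z.~Li.
Copying under repetition: From prefix matching to position hashing.
arXiv:2610.26722, 2026.

\bibitem{hou} K.~Hou, D.~Brandfonbrener, S.~Kakade, S.~Jelassi, and E.~Malach.
Universal length generalization with Turing Programs. arXiv:2407.03310, 2024.

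\bibitem{jelassi} S.~Jelassi, D.~Brandfonbrener, S.~M. Kakade, and E.~Malach.
Repeat after me: Transformers are better than state space models at copying.
In \emph{ICML}, 2024.

\bibitem{kraus} O.~Kraus, Y.~Sarrof, Y.~Yao, A.~Koller, and M.~Hahn.
Barriers to universal reasoning with transformers (and how to overcome them).
arXiv:2604.25800, 2026.

\bibitem{liwang} Q.~Li and Y.~Wang.
Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.

\bibitem{merrill} W.~Merrill and A.~Sabharwal.
The expressive power of transformers with chain of thought. In \emph{ICLR}, 2024.

\bibitem{olsson} C.~Olsson et al.
In-context learning and induction heads. \emph{Transformer Circuits Thread}, 2022.

\bibitem{schuurmans} D.~Schuurmans, H.~Dai, and F.~Zanini.
Autoregressive large language models are computationally universal.
arXiv:2410.03170, 2024.

\bibitem{weiss} G.~Weiss, Y.~Goldberg, and E.~Yahav.
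Thinking like transformers. In \emph{ICML}, 2021.

\bibitem{cookbook} A.~Yang et al.
The transformer cookbook. arXiv:2510.00368, 2025.

\bibitem{zhou} H.~Zhou, A.~Bradley, E.~Littwin, N.~Razin, O.~Saremi, J.~Susskind,
S.~Bengio, and P.~Nakkiran.
What algorithms can transformers learn? A study in length generalization.
In \emph{ICLR}, 2024.

\end{thebibliography}

\appendix
\section{The RASP program}\label{app:code}

We number the tokens $0,\dots,B-1$, with $\#=0$. The zero padding of
\texttt{shift\_right} then agrees with the convention $w_j=\#$ for $j\le0$. All
arithmetic is on exact integers.

\subsection{Transition rule}

These are the finite functions $\rho$ and $\varphi$. They act on individual tokens.
\begin{lstlisting}
def rho(a, q, b):
    if q == f or a not in Sigma: return (a, q, b)
    a2, move, q2 = delta[q, a]
    return (a2, b, q2) if move == 'R' else (q2, a2, b)

def phi(a, b, c, d):
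    if d in Q: return rho(c, d, 0)[0]
    if c in Q: return rho(b, c, d)[1]
    if b in Q: return rho(a, b, c)[2]
    return c
\end{lstlisting}

\subsection{Edited text}

Entry $j$ of \texttt{p} encodes the pair $(w_{j-1},w_j)$, so \texttt{edit} returns $y$.
\begin{lstlisting}
def edit(w):
    p = seq_map(shift_right(w, 1), w, lambda a, b: B*a + b)
    return seq_map(shift_right(p, 2), p, lambda u, v: phi(u//B, u%B, v//B, v%B))
\end{lstlisting}

\subsection{Contexts}

By induction, after $r$ passes of the loop, entry $j$ of \texttt{g} is the base-$B$
value of the longest $\#$-free suffix of $z_1\cdots z_j$ with at most $r+1$ tokens.
All digits of such a suffix are nonzero. Hence two contexts are equal exactly when
their values are equal, and all values are below $B^{n+2}$.
\begin{lstlisting}
def context(z):
    g = z
    for _ in range(n + 1):
        g = seq_map(shift_right(g, 1), z, lambda u, a: B*u + a if a != 0 else 0)
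    return g
\end{lstlisting}

\subsection{Next token}

\begin{lstlisting}
def next_token(w):
    y = edit(w)
    k = shift_right(context(y), 1)
    return index_select(y, lasts(k, context(w)))[-1]
\end{lstlisting}
With the loops unrolled, the program makes $4+2\cdot2(n+1)+3=4n+11$ calls to
\texttt{seq\_map} and \texttt{kqv}.

\end{document}
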